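\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{asm*}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title[Anchored SGMM]{Anchored SGMM: Efficient Online GMM for Nonsmooth Moments and Ergodic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Lee, Liao, Seo, Shin and Song proved a functional central limit theorem, with the efficient GMM variance, for stochastic GMM (SGMM) in linear models with independent data. We obtain the same conclusion for general overidentified models, using a variant that makes one pass, has fixed memory, and needs neither derivatives nor a preliminary estimator. The moments may be discontinuous, and the data are stationary and ergodic. Away from the true parameter we assume only integrability and identification. Near it, the nonsmooth part of the moments needs only a second-moment bound on its partial sums at each fixed parameter value. No mixing, entropy, compactness or monotonicity condition is imposed. Online confidence regions and a Sargan--Hansen test follow. We also show that the theorem for the original linear algorithm holds with two moments.
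\end{abstract}

\maketitle

\section{Introduction}

Stochastic approximation \citep{RM} estimates a parameter while looking at each observation once, and averaging its iterates can recover the precision of a full-sample estimator \citep{PJ}. \citet[CLLSSS hereafter]{SGMM} brought this approach to the generalized method of moments (GMM) of \citet{Hansen}. For the restriction $\E[g_i(\beta_*)]=0$, with Jacobian $G$ and moment variance $\Omega$, their main result (Theorems 3 and 4) is that the SGMM iterates satisfy the functional central limit theorem (FCLT)
\begin{equation}\label{eq:fclt}
\Big\{\frac1{\sqrt n}\sum_{i=1}^{\lfloor nr\rfloor}(\beta_i-\beta_*)\Big\}_{r\in[0,1]}
\rightsquigarrow (G'\Omega^{-1}G)^{-1/2}\{\mathbb W_d(r)\}_{r\in[0,1]}.
\end{equation}
They treat linear instrumental variable (IV) regression with i.i.d.\ data. With learning rate $\gamma_0i^{-a}$, $a\in(1/2,1)$, they require $2p$ moments for an integer $p>(1-a)^{-1}$. They leave nonlinear models open.

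Three later papers are closest to ours. \citet{Nguyen} proves \eqref{eq:fclt} for nonlinear SGMM on a compact set. He assumes a Lipschitz Jacobian, at least four moments, i.i.d.\ or finitely dependent data, and a monotonicity condition that in general has to be secured by a pilot estimate. \citet{SLIM} need no consistent starting value. They resample a stored i.i.d.\ data set, and their FCLT assumes twice differentiable moments, the $2p$ moments above, and a criterion whose gradient stays away from zero outside a neighborhood of the minimizer. \citet{OGMM} allow stationary time series. They use differentiable moments, and their distribution theory starts from a consistent estimate on a first batch of diverging size. For nonsmooth and nonconvex moments, \citet{Forneron} gives a globally convergent method, but it is offline and for i.i.d.\ data.

This paper removes these restrictions together. Theorem~\ref{thm:main} establishes \eqref{eq:fclt} for an algorithm that we call \emph{anchored SGMM}, from any starting value and for every $a\in(0,1)$. For smooth moments it needs only two moments of $g_i(\beta_*)$, one local moment of the Jacobian, and the dependence condition used by \citet{Hansen}. For nonsmooth moments, such as those of IV quantile regression, it dispenses with the stochastic equicontinuity used in the offline theory \citep{PP}.

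The main difficulty is that the algorithm chooses where to evaluate the moments. Without mixing, that choice need not be nearly independent of later data. Without an entropy condition, there is no uniform bound to fall back on. We resolve this by comparing Newton steps computed on grids of different resolutions (Theorem~\ref{thm:anchor}).

Some change to the algorithm is needed: Proposition~\ref{prop:fail} shows that the plain recursion can fail to be $\sqrt n$-consistent under our assumptions. For the original algorithm in the original linear model, Theorem~\ref{thm:linear} reduces the $2p$ moments to two.

Several of our ingredients are borrowed. Linearizing at a reference point is used by \citet{BM} and \citet{OGMM}, and freezing a reference point over growing stages by \citet{Frostig} and \citet{CLZ}. Finite-difference Newton recursions appear in \citet{Ruppert}. \citet{Andrews} screens candidate solutions by the size of the sample moments, and \citet{Forneron} combines Gauss--Newton steps with a covering sequence. Rounding an estimate before a Newton step is Le Cam's device \citep[Section 5.7]{vdV}. That device presupposes a $\sqrt n$-consistent estimate, which here has to be constructed.

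Section~\ref{sec:anchor} constructs the anchors, Section~\ref{sec:eff} gives the efficient estimator, and Section~\ref{sec:inf} treats inference. Section~\ref{sec:ext} discusses limitations. All proofs are in the Appendix.

\textbf{Notation.} We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{L^2}$ for the $L^2$ norm, and $A^\dagger$ for the Moore--Penrose inverse. The symbol $\rightsquigarrow$ denotes weak convergence in the uniform metric, and $\mathbb W_d$ is a standard $d$-dimensional Wiener process. A sequence of finite random variables $X_k\ge0$ is called \emph{tame} if
\[
\max_{l\le k}\lambda^{k-l}X_l=O_P(1)\quad\text{as }k\to\infty,\quad\text{for every }\lambda\in(0,1).
\]

\section{Stochastic Approximation for General Moment Restrictions}\label{sec:anchor}

\subsection{Model}

For each $\beta\in\R^d$, let $g_i(\beta)\in\R^{d_g}$ be a fixed measurable function of the observation $\mathcal D_i$, where $d_g\ge d$. Put $g(\beta)=\E[g_i(\beta)]$. The true value solves $g(\beta_*)=0$, and we write $\eps_i=g_i(\beta_*)$. If the model is defined only on a set with $\beta_*$ in its interior, we let $g_i$ equal a fixed nonzero vector outside that set.

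\subsection{Anchoring Algorithm}

Divide the stream into stages $I_k=\{2^k-1,\dots,2^{k+1}-2\}$, $k\ge1$, and put
\[
\sigma_k=2^{-k/2},\qquad \bar g_k(\beta)=2^{-k}\sum_{i\in I_k}g_i(\beta).
\]
Let $v_k\in\{1,2,4,\dots\}$ be the largest power of two dividing $k$. For $s>0$, let $\mu(s)$ be the largest number $2^t$, $t\in\mathbb Z$, not exceeding $s/\sqrt d$. Define $[x]_s=\mu(s)\lfloor x/\mu(s)\rfloor$ coordinatewise, so that $\|[x]_s-x\|\le s$.

Fix closed balls with centers $c_j$ and radii $\rho_j$, where $1/j\le\rho_j\to0$, such that each point of $\R^d$ lies in infinitely many of them. For example, list finite covers of $[-M,M]^d$ by balls of radius $1/M$, for $M=1,2,\dots$. The next two steps are carried out at the end of stage $k$.

\medskip\noindent\emph{Step 1 (search).} The state $(p_k,h_k,j_k)$ starts at $(c_1,\rho_1,1)$. Write $\tilde g_k(x)=\bar g_k([x]_{h_k/k})$. With $e_1,\dots,e_d$ the unit vectors, let $\Phi_k$ have columns
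\[
\{\tilde g_k(p_k+h_ke_t)-\tilde g_k(p_k)\}/h_k,\qquad t=1,\dots,d.
\]
Check whether
\begin{equation}\label{eq:tests}
\|\Phi_k^\dagger\tilde g_k(p_k)\|\le2h_k
\quad\text{and}\quad
\|\bar g_k([p_k]_{1/v_k})\|\le j_k(h_k+1/v_k).
\end{equation}
If both hold, the next state is $(p_k-\Phi_k^\dagger\tilde g_k(p_k),\,3h_k/4,\,j_k)$. Otherwise the search \emph{restarts}, and the next state is $(c_{j_k+1},\rho_{j_k+1},j_k+1)$.

\medskip\noindent\emph{Step 2 (refinement).} The state $(\alpha_k,H_k)$ starts at $(c_1,1)$. The \emph{anchor} of stage $k$ is
\[
\theta_k=[\alpha_k]_{\sigma_kH_k}.
\]
Let $\mathcal N_k(\beta)=\beta-\Phi_k^\dagger\bar g_k(\beta)$ be the Newton map. With $q=1+1/(4d)$ and $J=80d+1$, set
\[
S_k=\min\{2^{v_k^2\,(k\bmod J)},\,16h_k/\sigma_k\},\qquad
D_k=\|\mathcal N_k([\alpha_k]_{\sigma_kS_k})-\alpha_k\|/\sigma_k .
\]
Let $\Pi_{k+1}$ be the projection onto the closed ball with center $p_{k+1}$ and radius $8h_{k+1}$. Update
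\begin{subequations}\label{eq:refine}
\begin{align}
\alpha_{k+1}&=\begin{cases}
\Pi_{k+1}\mathcal N_k(\theta_k)&\text{if }\|\mathcal N_k(\theta_k)-\alpha_k\|\le2\sigma_kH_k,\\
\Pi_{k+1}\alpha_k&\text{otherwise,}
\end{cases}\label{eq:alpha}\\
H_{k+1}&=\max\{1,\,H_k/2,\,10D_k^*\},\qquad D_k^*=D_k1\{S_k\le D_k\le S_k^q\}.\label{eq:H}
\end{align}
\end{subequations}

\subsection{Intuition Behind the Algorithm}

The following is motivation only. The first test in \eqref{eq:tests} forces a search that never restarts to converge. The second checks its limit on fixed grids, each of which is revisited infinitely often. The pointwise ergodic theorem therefore suffices to expose a wrong limit.

Step 1 does not reach accuracy $\sigma_k$. On a grid of mesh $\sigma_k$, about $T^d$ points lie within $T\sigma_k$ of $\beta_*$. A variance bound allows each of them to be a false root of $\bar g_k$ with probability of order $T^{-2}$. For $d>2$, it therefore cannot rule out that Newton's method settles on false roots. On a grid of mesh close to $T\sigma_k$ there are few such points, and the Newton step is reliable. Since $T$ is unknown, Step 2 probes one resolution $S_k$ per stage. When a probe reveals an error, the working mesh is enlarged and then shrinks geometrically.

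\subsection{Asymptotic Properties}

\begin{asm*}\leavevmode
\begin{enumerate}[({A}1)]
\item The sequence $(\mathcal D_i)_{i\in\mathbb Z}$ is strictly stationary and ergodic, and $\E\|g_i(\beta)\|<\infty$ for each $\beta$.
\item $g(\beta_*)=0$, and $\inf\{\|g(\beta)\|:\delta\le\|\beta-\beta_*\|\le1/\delta\}>0$ for each $\delta\in(0,1)$.
\item For a positive definite $\Omega$, $n^{-1/2}\sum_{i\le nr}\eps_i\rightsquigarrow\Omega^{1/2}\mathbb W_{d_g}(r)$ and $n^{-1}\operatorname{var}(\sum_{i\le n}\eps_i)\to\Omega$. Moreover, $\E\max_{m\le n}\|\sum_{i\le m}\eps_i\|^2=O(n)$.
\item For some $\delta_0>0$ and all $\|u\|\le\delta_0$,
\[
g_i(\beta_*+u)=\eps_i+G_iu+f_i(u)+r_i(u),
\]
where $\E\|G_i\|<\infty$ and $G=\E G_i$ has rank $d$. For $\|u\|\le\delta\le\delta_0$ and all $n$,
\[
\|f_i(u)\|\le L_i(\delta)\|u\|,\qquad
\E\max_{m\le n}\Big\|\sum_{i=1}^mr_i(u)\Big\|^2\le n\,\omega(\delta).
\]
Here $G_i$, $f_i(u)$, $r_i(u)$ and $L_i(\delta)$ are fixed measurable functions of $\mathcal D_i$. The numbers $\E L_i(\delta)$ and $\omega(\delta)$ are finite and tend to zero as $\delta\to0$.
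\end{enumerate}
\end{asm*}

Condition (A2) holds if $g$ is continuous with a unique zero on a closed parameter set, bounded or not. The bound on $r_i$ in (A4) has no supremum over $u$ inside the expectation. The next two remarks give primitive conditions for (A3) and (A4). In both, $\mathcal F_i=\sigma(\mathcal D_l:l\le i)$ and the long-run variance of $\eps_i$ is assumed nonsingular.

\begin{remark}[Smooth moments]\label{rem:smooth}
Let $g_i$ be continuously differentiable near $\beta_*$, with a Jacobian that is locally dominated by an integrable variable. Then (A4) holds with $r_i=0$, by dominated convergence. Suppose also that $\E\|\eps_0\|^2<\infty$, that $\E[\eps_j|\mathcal F_0]\to0$ in $L^2$, and that
\[
\sum_{j\ge0}\|\E[\eps_j|\mathcal F_0]-\E[\eps_j|\mathcal F_{-1}]\|_{L^2}<\infty .
\]
This is the dependence condition of \citet{Hansen}, and it implies (A3) by the maximal martingale approximation of \citet{GP}. The Jacobians may have arbitrarily long memory. The i.i.d.\ models of CLLSSS and \citet{Nguyen} are special cases.
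\end{remark}

\begin{remark}[Nonsmooth moments]
Let $g$ be differentiable at the single point $\beta_*$, with derivative $G$ of rank $d$. Let $\eps_i\in L^2$ and $\|g_i(\beta)-\eps_i\|_{L^2}\to0$ as $\beta\to\beta_*$. Suppose that, for each $\beta$ near $\beta_*$,
\begin{equation}\label{eq:mixingale}
\|\E[g_j(\beta)|\mathcal F_0]-g(\beta)\|_{L^2}\le\psi_j,\qquad\text{where }\sum_{j\ge1}j^{-1/2}\psi_j<\infty.
\end{equation}
For a centered, adapted, stationary and ergodic sequence $\xi_i$, put
\[
\langle\xi\rangle=\|\xi_0\|_{L^2}+\sum_{j\ge1}j^{-1/2}\|\E[\xi_j|\mathcal F_0]\|_{L^2}.
\]
By \citet{PU}, $\langle\xi\rangle<\infty$ implies the FCLT, convergence of the normalized variance, and $\E\max_{m\le n}\|\sum_{i\le m}\xi_i\|^2\le Cn\langle\xi\rangle^2$. This gives (A3).

For (A4), take $G_i=G$ and $f_i(u)=g(\beta_*+u)-Gu$. Then $\|\E[r_j(u)|\mathcal F_0]\|_{L^2}\le\min\{2\psi_j,\|r_0(u)\|_{L^2}\}$, so $\langle r(u)\rangle\to0$ as $u\to0$.

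Condition \eqref{eq:mixingale} is automatic for i.i.d.\ data. For the IV quantile moments $z_i(1\{y_i\le x_i'\beta\}-\tau)$, the $L^2$ continuity holds if $\E\|z_i\|^2<\infty$ and $\mathbb P(y_i=x_i'\beta_*)=0$.
\end{remark}

\begin{lem}[Strong consistency]\label{lem:search}
Let (A1)--(A4) hold. Almost surely, there are finitely many restarts, $h_k\to0$, $\|p_k-\beta_*\|\le8h_k$ for all large $k$, and $\Phi_k\to G$.
\end{lem}

The next theorem shows that the anchors attain the parametric rate.

\begin{thm}\label{thm:anchor}
Let (A1)--(A4) hold, and put $Y_k=\max\{H_k,\|\alpha_k-\beta_*\|/\sigma_k\}$. Then $(Y_k)$ is tame and $\sigma_kY_k\to0$ almost surely. Since $\|\theta_k-\beta_*\|\le2\sigma_kY_k$, the anchors are strongly consistent and $\theta_k-\beta_*=O_P(2^{-k/2})$.
\end{thm}

\section{Efficient Estimation}\label{sec:eff}

\subsection{Anchored SGMM Algorithm}

Split $I_k$ into consecutive batches $B$ of length $2^{\lfloor k/2\rfloor}$. At the end of the stage, compute a batch-means estimate \citep{Carlstein} and a gain matrix:
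\begin{gather*}
\hat\Omega_k=2^{-k}\sum_B\Big(\sum_{i\in B}g_i(\theta_k)\Big)\Big(\sum_{i\in B}g_i(\theta_k)\Big)',\qquad
W_k=\hat\Omega_k^\dagger,\qquad
\tilde P_k=(\Phi_k'W_k\Phi_k)^\dagger\Phi_k'W_k,\\
\tau_k=\frac1k\Big(1+\sum_{l=1}^k\frac1{1+\|\tilde P_l\|}\Big),\qquad
P_k=\tilde P_k1\{\tau_k\|\tilde P_k\|\le1\}.
\end{gather*}
Set $P_0=0$ and take any $\beta_0$. For $i\in I_k$, update
\begin{equation}\label{eq:sgmm}
\beta_i=\beta_{i-1}-\gamma_i\{\beta_{i-1}-\theta_k+P_{k-1}g_i(\theta_k)\},\qquad
\bar\beta_i=\frac{i-1}{i}\bar\beta_{i-1}+\frac1i\beta_i .
\end{equation}
When $P_{k-1}\Phi_{k-1}=I$, this is the SGMM step with $g_i(\beta_{i-1})$ replaced by its linearization $g_i(\theta_k)+\Phi_{k-1}(\beta_{i-1}-\theta_k)$. \citet{Nguyen} also truncates the gain, at a deterministic level. Our level depends on the data because no rate of convergence is available for $\hat\Omega_k$.

\begin{remark}[Computation]
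Each observation is evaluated at $d+4$ points, all known when its stage begins, and is then discarded. The algorithm stores $O(d_g^2)$ numbers, computes $O(\log n)$ generalized inverses in total, and does not need to know $n$.
\end{remark}

\subsection{Asymptotic Efficiency}

Let $P=(G'\Omega^{-1}G)^{-1}G'\Omega^{-1}$. Our main result is the following.

\begin{thm}\label{thm:main}
Let (A1)--(A4) hold, and let $\gamma_i=\gamma_0i^{-a}$ with $\gamma_0>0$ and $a\in(0,1)$. Then $\hat\Omega_k\to\Omega$ in probability, and the iterates \eqref{eq:sgmm} satisfy
\begin{equation}\label{eq:linear}
\max_{m\le n}\Big\|\sum_{i=1}^m(\beta_i-\beta_*)+P\sum_{i=1}^m\eps_i\Big\|=o_P(\sqrt n).
\end{equation}
Consequently \eqref{eq:fclt} holds, and $\sqrt n(\bar\beta_n-\beta_*)\overset d\to N(0,(G'\Omega^{-1}G)^{-1})$.
\end{thm}

\begin{remark}[Comparison with offline GMM]
By \eqref{eq:linear}, $\bar\beta_n$ is within $o_P(n^{-1/2})$ of efficient offline GMM whenever the latter has its usual expansion. The theorem also covers models in which offline GMM is undefined. For example, take i.i.d.\ $\mathcal D_i\sim N(0,I_2)$ and $g_i(\beta)=(\mathcal D_i-\beta(1,1)')/(1+\beta^2)$ for $\beta\in\R$. Conditions (A1)--(A4) hold. Almost surely the sample moments have no zero but vanish at infinity, so no positive definite weight gives a minimizer.
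\end{remark}

Without linearization, averaging can fail even when the moment is monotone and the optimal gain is known.

\begin{prop}\label{prop:fail}
Let $g_i(\beta)=\beta+\varphi(\beta)+\eps_i$, where $\varphi(\beta)=|\beta|/\{4\log(e+1/|\beta|)\}$, $\varphi(0)=0$, and the $\eps_i$ are i.i.d.\ uniform on $\{-1,1\}$. Then (A1)--(A4) hold with $\beta_*=0$ and $P=1$. For the recursion $\beta_i=\beta_{i-1}-\gamma_0i^{-a}g_i(\beta_{i-1})$ with $\beta_0=0$, the sequence $\sqrt n\bar\beta_n$ is not tight for any $\gamma_0>0$ and $a\in(0,1)$.
\end{prop}

In the linear model no modification is needed. There $g_i(\beta)=z_i(x_i'\beta-y_i)$ and $G_i=z_ix_i'$. The algorithm of CLLSSS computes $\beta_0$, the mean $\Phi_0$ of the $G_i$, and a positive definite $W_0$ from a separate sample of fixed size $n_0$. With a warm-up length $n_1$, it then runs
\begin{equation}\label{eq:orig}
\begin{gathered}
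\beta_i=\beta_{i-1}-\gamma_i(\Phi_{i-1}'W_{i-1}\Phi_{i-1})^\dagger\Phi_{i-1}'W_{i-1}g_i(\beta_{i-1}),\qquad
\Phi_i=\frac{n_0\Phi_0+\sum_{l\le i}G_l}{n_0+i},\\
(n_0+i)W_i^{-1}=n_0W_0^{-1}+\sum_{l\le i\wedge n_1}z_lz_l'+\sum_{n_1<l\le i}g_l(\bar\beta_{n_1})g_l(\bar\beta_{n_1})'.
\end{gathered}
\end{equation}

\begin{thm}\label{thm:linear}
In the linear model, let the data be i.i.d.\ with $\E[\|G_i\|^2+\|\eps_i\|^2+\|z_i\|^2]<\infty$. Let $G$ have rank $d$, and let $Q=\E[z_iz_i']$ and $\Omega=\E[\eps_i\eps_i']$ be positive definite. Suppose that $\gamma_i=\gamma_0i^{-a}$ with $a\in(1/2,1)$, $n_1\to\infty$ and $n_1/n\to0$. Then the iterates \eqref{eq:orig} satisfy \eqref{eq:linear} and \eqref{eq:fclt}.
\end{thm}

\section{Inference}\label{sec:inf}

Let $\Phi$ and $W$ be the matrices from the last stage completed by time $n$.

\subsection{Online Confidence Regions}

Both constructions used by CLLSSS remain valid. The second is the random scaling of \citet{KVB} and \citet{LLSS}, based on
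\[
\hat V_n=n^{-2}\sum_{s\le n}s^2(\bar\beta_s-\bar\beta_n)(\bar\beta_s-\bar\beta_n)'.
\]

\begin{cor}\label{cor:wald}
Under the conditions of Theorem~\ref{thm:main}, $n(\bar\beta_n-\beta_*)'\Phi'W\Phi(\bar\beta_n-\beta_*)\overset d\to\chi^2_d$. With $\bar{\mathbb W}(r)=\mathbb W_d(r)-r\mathbb W_d(1)$, we also have
\[
n(\bar\beta_n-\beta_*)'\hat V_n^{\dagger}(\bar\beta_n-\beta_*)\overset d\to
\mathbb W_d(1)'\Big(\int_0^1\bar{\mathbb W}(r)\bar{\mathbb W}(r)'dr\Big)^{-1}\mathbb W_d(1).
\]
\end{cor}

\subsection{Online Sargan--Hansen Tests}

Let $\hat g_n=n^{-1}\sum_{i\le n}g_i(\theta_{k(i)})$, where $k(i)$ is the stage containing $i$. Like \citet{SLIM} and \citet{Nguyen}, we project out the estimation error.

\begin{cor}\label{cor:J}
Under the conditions of Theorem~\ref{thm:main}, if $d_g>d$, then
\[
n\,\hat g_n'\{W-W\Phi(\Phi'W\Phi)^\dagger\Phi'W\}\hat g_n\overset d\to\chi^2_{d_g-d}.
\]
\end{cor}

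\section{Extensions}\label{sec:ext}

Two questions remain. First, our results are asymptotic, and we make no claim about finite-sample performance. Each restart uses at least one stage, so a blind search can be extremely slow. Any available guess should serve as $c_1$. The numerical constants were chosen to simplify the proofs, and finite-sample bounds would need quantitative versions of (A1)--(A4). Second, the model is fixed and strongly identified. The case of many weak instruments, also raised by CLLSSS, is not addressed.

\appendix
\section{Appendix}

\subsection{Proofs}

For a sequence $\xi=(\xi_i)$, define the seminorms
\[
|\xi|_k=\sigma_k\max_{m\in I_k}\Big\|\sum_{i\in I_k,\,i\le m}\xi_i\Big\|,\qquad
|\xi|_{k,b}=\sigma_k\Big(\sum_B\Big\|\sum_{i\in B}\xi_i\Big\|^2\Big)^{1/2},
\]
where $B$ runs over the batches of stage $k$. Put $R_k(\beta_*+u)=|r(u)|_k+|r(u)|_{k,b}$ if $\|u\|\le\delta_0$, and $R_k=0$ elsewhere. Lemma~\ref{lem:grid} below gives variables $\nu_k$, with $\E\nu_k^2$ bounded and tending to zero, such that
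\begin{equation}\label{eq:grid}
R_k([x]_{\sigma_kS})\le\nu_kS^{1/4}(1+T/S)^d,\qquad T=\|x-\beta_*\|/\sigma_k,
\end{equation}
simultaneously for all $x\in\R^d$ and $S\ge1$.

Let $N_k=1+|\eps|_k+\nu_k$. By (A3) and stationarity, $\sup_k\E N_k^2<\infty$. Hence $(N_k)$ is tame by Lemma~\ref{lem:tame}, and almost surely $N_k\le k$ for large $k$ by the Borel--Cantelli lemma.

By the ergodic theorem, almost surely $\bar g_k(\beta)\to g(\beta)$ for all $\beta$ with dyadic rational coordinates, and
\[
A_k(\delta):=\sigma_k|G_\cdot-G|_k+2^{-k}\sum_{i\in I_k}L_i(\delta)\to\E L_1(\delta)
\]
for all rational $\delta\in(0,\delta_0]$. We work on the intersection of these events, and $\delta$ always denotes such a rational. If $S\ge1$ and $\sigma_k(T+S)\le\delta$, then (A4) and \eqref{eq:grid} give, for $b=[x]_{\sigma_kS}$,
\begin{equation}\label{eq:expand}
\|\bar g_k(b)-G(b-\beta_*)\|/\sigma_k\le A_k(\delta)(T+S)+N_kS^{1/4}(1+T/S)^d.
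\end{equation}
This inequality is pathwise, so $x$ and $S$ may depend on the data in any way.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:search}}]
\leavevmode

\noindent\textbf{\textit{Part 1.}} Behavior near $\beta_*$.

Whether or not the restarts stop, $h_k\to0$. Since $j_k\le k$, we have $h_k\ge(3/4)^k/k$, so $\sigma_k/h_k\to0$ geometrically. Apply \eqref{eq:expand} with $\sigma_kS=h_k/k$ and $\|x-\beta_*\|\le9h_k$. Its last term, multiplied by $\sigma_k$, is eventually at most
\[
k(1+9k)^d\sigma_k^{3/4}h_k^{1/4}=o(h_k).
\]
As $\delta$ is arbitrary, $\tilde g_k(x)=G(x-\beta_*)+o(h_k)$ uniformly over these $x$. Hence, as $k\to\infty$ in $\mathcal K=\{k:\|p_k-\beta_*\|\le8h_k\}$,
\begin{equation}\label{eq:local}
\Phi_k\to G,\qquad \Phi_k^\dagger\tilde g_k(p_k)=p_k-\beta_*+o(h_k).
\end{equation}

Next, there is a finite $C$ such that
\begin{equation}\label{eq:audit}
\|\bar g_k([p_k]_{1/v_k})\|\le C(h_k+1/v_k)\quad\text{for all large }k\in\mathcal K.
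\end{equation}
To see this, fix $\delta$. If $1/v_k\le\delta/2$, use \eqref{eq:expand} with $\sigma_kS=1/v_k\ge1/k$. The last term contributes at most $k(1+k)^d\sigma_k^{3/4}\le1/v_k$ for large $k$. If $1/v_k>\delta/2$, then $[p_k]_{1/v_k}$ lies in a fixed finite set of dyadic points, on which $\bar g_k$ converges.

\smallskip\noindent\textbf{\textit{Part 2.}} The restarts stop.

Otherwise every ball is used. There are then arbitrarily large $j\ge C$ for which a search starts, at a stage $k\ge j$, with $\|p_k-\beta_*\|\le h_k$. By \eqref{eq:local} and \eqref{eq:audit}, both tests in \eqref{eq:tests} are passed and $\|p_{k+1}-\beta_*\|\le3h_k/4=h_{k+1}$. By induction this search never restarts, which is a contradiction.

\smallskip\noindent\textbf{\textit{Part 3.}} The last search converges to $\beta_*$.

Let $j$ be the final value of $j_k$. Eventually $\|p_{k+1}-p_k\|\le2h_k$ and $h_{k+1}=3h_k/4$. So $p_k$ has a limit $p_\infty$, and $\|p_k-p_\infty\|\le8h_k$.

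Fix a power of two $v$. There are infinitely many $k$ with $v_k=v$, and along them $[p_k]_{1/v}$ takes some value $b_v$ infinitely often. Passing to the limit, and using the second test, gives $\|b_v-p_\infty\|\le1/v$ and $\|g(b_v)\|\le j/v$. Letting $v\to\infty$, (A2) forces $p_\infty=\beta_*$. All large $k$ thus belong to $\mathcal K$, and \eqref{eq:local} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:anchor}}]
Write $T_k=\|\alpha_k-\beta_*\|/\sigma_k$, so that $Y_k=\max\{T_k,H_k\}$. By Lemma~\ref{lem:search}, for large $k$ the projection $\Pi_k$ does not increase the distance to $\beta_*$, and $\sigma_kT_k\le16h_k$.

\smallskip\noindent\textbf{\textit{Part 1.}} One-stage bounds.

Let $\eta=1/400$ and $K=1+\|G^\dagger\|$. Fix $\delta$ with $K\E L_1(\delta)<\eta$, and put $M_k=(2^dKN_k/\eta)^2$, which is tame. We have
\[
\mathcal N_k(b)-\beta_*=(I-\Phi_k^\dagger G)(b-\beta_*)-\Phi_k^\dagger\{\bar g_k(b)-G(b-\beta_*)\},
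\]
and $\Phi_k^\dagger\to G^\dagger$. If $S\ge M_k$ and $T_k\le S^q$, then
\[
KN_kS^{1/4}(1+T_k/S)^d\le2^dKN_kS^{1/2}\le\eta S.
\]
Thus, for large $k$, \eqref{eq:expand} yields
\begin{equation}\label{eq:newton}
\|\mathcal N_k([\alpha_k]_{\sigma_kS})-\beta_*\|/\sigma_k\le\eta(T_k+2S)
\end{equation}
whenever $S\ge M_k$, $T_k\le S^q$ and $\sigma_kS\le\delta/2$. The last requirement eventually holds for $S=S_k$.

We claim that, for large $k$,
\begin{equation}\label{eq:alarm}
D_k^*\le\max\{2T_k,M_k^2\}.
\end{equation}
We may assume $S_k\le D_k\le S_k^q$. If $S_k<M_k$, then $D_k\le M_k^2$. If $T_k>S_k^q$, then $D_k\le T_k$. In the remaining case \eqref{eq:newton} gives $D_k\le T_k+\eta(T_k+2D_k)$, so $D_k\le2T_k$.

By \eqref{eq:H} and \eqref{eq:alarm},
\[
\sigma_{k+1}H_{k+1}\le\max\{\sigma_kH_k/2,\,320h_k,\,10\sigma_kM_k^2\}.
\]
Since $M_k=O(k^2)$, it follows that $\sigma_kH_k\to0$. This proves $\sigma_kY_k\to0$, and it allows $S=H_k$ in \eqref{eq:newton}.

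There is therefore a finite random $k_0$ such that, for $k\ge k_0$, the preceding bounds and the following four statements hold.
\begin{enumerate}[(a)]
\item $Y_{k+1}\le\max\{20Y_k,10M_k^2\}$.
\item If $T_k\le H_k$ and $H_k\ge M_k$, then $T_{k+1}\le H_{k+1}/40$.
\item If $T_k\le H_k/40$ and $H_k\ge20M_k^2$, then $H_{k+1}=H_k/2$.
\item If $T_k>H_k$, $S_k\ge M_k$ and $2S_k\le T_k\le S_k^q/2$, then $T_{k+1}\le H_{k+1}$.
\end{enumerate}
Indeed, \eqref{eq:alpha} gives $T_{k+1}\le\sqrt2(T_k+2H_k)\le5Y_k$, which with \eqref{eq:alarm} proves (a). In (b), \eqref{eq:newton} puts $\mathcal N_k(\theta_k)$ within $3\eta\sigma_kH_k$ of $\beta_*$. The step is accepted, and $T_{k+1}\le5\eta H_k\le H_{k+1}/40$. Statement (c) follows from \eqref{eq:alarm}. In (d), \eqref{eq:newton} gives $|D_k-T_k|\le2\eta T_k$. Hence $D_k^*=D_k\ge T_k/2$ and $H_{k+1}\ge5T_k\ge T_{k+1}$.

\smallskip\noindent\textbf{\textit{Part 2.}} Every resolution is probed often.

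Let $\kappa=1/(20d)$. For large $y$, put $w=4\sqrt{J\log_2y}$. We claim that, for every integer $l\ge0$, the interval $(l,l+w]$ contains an integer $t$ with
\begin{equation}\label{eq:probe}
y^{1-3\kappa}\le2^{v_t^2\,(t\bmod J)}\le y^{1-2\kappa}.
\end{equation}
Let $X=(1-2\kappa)\log_2y$. Let $v$ be the smallest power of two with $v^2J>X$, and let $m=\lfloor X/v^2\rfloor<J$. For large $y$ we have $v^2\le4X/J\le\kappa X$, so $(1-\kappa)X\le v^2m\le X$. Since $J$ is odd, any $2vJ$ consecutive integers contain a $t$ with $t\equiv v\pmod{2v}$ and $t\equiv m\pmod J$. As $2vJ\le w$, the claim follows.

Note that $(1-3\kappa)q>1+\kappa$. We can thus fix a deterministic $y_0$ such that, for $y\ge y_0$, the claim holds and
\[
40^{w+2}\le y^\kappa,\qquad 20y^{1/4}\le y^{1/2},\qquad 2y^{1+\kappa}\le y^{(1-3\kappa)q}.
\]

\smallskip\noindent\textbf{\textit{Part 3.}} A pathwise bound on $Y_k$.

Let $\lambda=2^{-\kappa/2}$ and
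\[
\Gamma_k=\max_{t\le k}\lambda^{k-t}\max\{y_0,\,M_t^8,\,Y_t1\{t\le k_0\}\}.
\]
This sequence is tame by Lemma~\ref{lem:tame}. It therefore suffices to prove $Y_k\le\Gamma_k^{12}$ for $k\ge k_0$.

Fix such a $k$. Let $l$ be the last $t\in[k_0,k]$ with $Y_t\le\lambda^{t-k}\Gamma_k$; the index $t=k_0$ qualifies. Put $y=\lambda^{l-k}\Gamma_k\ge y_0$ and $\Lambda=\lceil\log_2y\rceil$. Then $\lambda^\Lambda\ge y^{-\kappa}$ and $w+2\le\Lambda$. For $l\le t\le k$ we have $M_t^8\le y$. Using (a), we obtain
\begin{equation}\label{eq:window}
20M_t^2\le y^{1/2},\qquad Y_t\le20^{t-l}y\qquad(l\le t\le k).
\end{equation}
If $k<l+\Lambda$, then $Y_k\le y^6$ and $\Gamma_k=\lambda^{k-l}y\ge y^{1/2}$, which gives the required bound.

Suppose instead that $k\ge l+\Lambda$. By the choice of $l$,
\begin{equation}\label{eq:high}
Y_t>\lambda^{t-l}y\ge y^{1-\kappa}\qquad(l<t\le l+\Lambda).
\end{equation}
Take $t\in(l,l+w]$ satisfying \eqref{eq:probe}. We show that $T_{t+1}\le H_{t+1}$. If $T_t\le H_t$, this follows from (b). Otherwise $y^{1-\kappa}<T_t\le y^{1+\kappa}$ by \eqref{eq:window} and \eqref{eq:high}. Since $T_t\le16h_t/\sigma_t$, the number $S_t$ equals the middle term of \eqref{eq:probe}, and (d) applies.

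By \eqref{eq:window} and \eqref{eq:high}, we may now apply (b) repeatedly, so $T_s\le H_s/40$ for $t+2\le s\le l+\Lambda$. By (c), $Y_s=H_s$ halves at each stage in this range. Therefore
\[
Y_{l+\Lambda}\le2^{w+2-\Lambda}\,20^{w+2}y\le40^{w+2}\le y^\kappa,
\]
which contradicts \eqref{eq:high}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Put $u_k=\theta_k-\beta_*$ and $U_k=\|u_k\|/\sigma_k$. By Theorem~\ref{thm:anchor}, $(U_k)$ is tame and $u_k\to0$ almost surely. By \eqref{eq:grid}, $R_k(\theta_k)\le\nu_k(1+Y_k)^{d+1}$, so $R_k(\theta_k)$ is tame and $o_P(1)$.

\smallskip\noindent\textbf{\textit{Part 1.}} The weighting matrix.

Let $F_i=\|G_i\|+L_i(\delta_0)$. For large $k$,
\[
|g_\cdot(\theta_k)-\eps|_{k,b}\le R_k(\theta_k)+U_k\Big(2^{-k}\max_B\sum_{i\in B}F_i\Big)^{1/2}\Big(2^{-k}\sum_{i\in I_k}F_i\Big)^{1/2}.
\]
The ergodic theorem gives $\max_{m\le n}|\sum_{i\le m}(F_i-\E F_i)|=o(n)$ almost surely. The first bracket thus tends to zero and the second converges, so the right side is $o_P(1)$. By the Cauchy--Schwarz inequality, it is enough to prove consistency of $\hat\Omega_k^\circ$, the estimate computed from $\eps_i$ in place of $g_i(\theta_k)$.

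The matrix $\hat\Omega_k^\circ$ is the average of $\xi_B\xi_B'$ over the batches, where $\xi_B=|B|^{-1/2}\sum_{i\in B}\eps_i$. Fix an integer $m$. By stationarity and (A3), any $m$ consecutive $\xi_B$ have the same joint law, which converges to that of independent $N(0,\Omega)$ vectors $\xi^{(1)},\dots,\xi^{(m)}$. Their squared norms are uniformly integrable, because the second moments converge too. Group the batches $m$ at a time; the leftover batches are negligible in $L^1$. The triangle inequality gives
\[
\limsup_k\E\|\hat\Omega_k^\circ-\Omega\|\le\E\Big\|\frac1m\sum_{t\le m}\xi^{(t)}\xi^{(t)\prime}-\Omega\Big\|.
\]
The right side tends to zero as $m\to\infty$. Hence $\hat\Omega_k\to\Omega$ and $\tilde P_k\to P$ in probability.

\smallskip\noindent\textbf{\textit{Part 2.}} The gain.

By bounded convergence, $\tau_k\to(1+\|P\|)^{-1}$ in $L^1$. So the truncation is inactive with probability tending to one, and $P_k\to P$ in probability. Moreover, $\|P_l\|\le1/\tau_l\le l$, and $l\tau_l$ is nondecreasing. Splitting at $l=k/2$ gives, for any $\lambda\in(0,1)$,
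\[
\max_{l\le k}\lambda^{k-l}\|P_l\|\le\max\{k\lambda^{k/2},\,2/\tau_{\lceil k/2\rceil}\}=O_P(1).
\]
Thus $(\|P_k\|)$ is tame.

\smallskip\noindent\textbf{\textit{Part 3.}} Linearization.

For $i\in I_k$, let $w_i=g_i(\theta_k)-\eps_i-Gu_k$. For each $\delta$, almost surely
\[
|w|_k\le A_k(\delta)U_k+R_k(\theta_k)
\]
for large $k$. Hence $|w|_k$ is tame. Since $\delta$ is arbitrary, it is also $o_P(1)$.

The errors $\Delta_i=\beta_i-\beta_*$ satisfy $\Delta_i=(1-\gamma_i)\Delta_{i-1}+\gamma_i\zeta_i$, where $\zeta_i=u_k-P_{k-1}g_i(\theta_k)$. Because $PG=I$,
\[
\zeta_i+P\eps_i=(P-P_{k-1})(Gu_k+\eps_i)-P_{k-1}w_i.
\]
It follows that
\[
|\zeta+P\eps|_k\le\|P-P_{k-1}\|(\|G\|U_k+|\eps|_k)+\|P_{k-1}\|\,|w|_k,
\]
which is tame and $o_P(1)$. For $n\in I_k$ we have $2^k\le2n$, so Lemma~\ref{lem:tame}(c) gives
\begin{equation}\label{eq:zeta}
\max_{m\le n}\Big\|\sum_{i\le m}(\zeta_i+P\eps_i)\Big\|
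\le\sqrt{2n}\sum_{l\le k}2^{(l-k)/2}|\zeta+P\eps|_l=o_P(\sqrt n).
\end{equation}
By (A3), Lemma~\ref{lem:avg} applies and proves \eqref{eq:linear}. Finally, $P\Omega P'=(G'\Omega^{-1}G)^{-1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:fail}}]
Since $0\le\varphi(\beta)\le|\beta|/4$ and $\varphi(\beta)=o(|\beta|)$ at zero, the assumptions hold with $G_i=1$, $f_i=\varphi$ and $r_i=0$. For large $i$, the recursion gives
\begin{gather*}
(1-3\gamma_i)\E\beta_{i-1}^2+\gamma_i^2\le\E\beta_i^2\le(1-\gamma_i)\E\beta_{i-1}^2+\gamma_i^2,\\
\E\beta_i^4\le(1-\gamma_i)\E\beta_{i-1}^4+6\gamma_i^2\E\beta_{i-1}^2+\gamma_i^4.
\end{gather*}
As $\gamma_{i-1}/\gamma_i=1+o(\gamma_i)$, induction yields $\E\beta_i^2\asymp\gamma_i$ and $\E\beta_i^4=O(\gamma_i^2)$. H\"older's inequality then gives $\E|\beta_i|\asymp\gamma_i^{1/2}$.

So $\sum_{i<n}|\beta_i|$ has both mean and $L^2$ norm of order $n^{1-a/2}$. By the Paley--Zygmund inequality, it exceeds $cn^{1-a/2}$ with probability at least $c$, for some $c>0$. Since $\varphi(x)\ge(|x|-1/n)/\{4\log(e+n)\}$, the sequence $n^{-1/2}\sum_{i<n}\varphi(\beta_i)$ is not tight.

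On the other hand, summation by parts gives
\[
\sum_{i<n}\{\beta_i+\varphi(\beta_i)\}+\sum_{i\le n}\eps_i
=-\frac{\beta_n}{\gamma_n}+\sum_{i<n}\Big(\frac1{\gamma_{i+1}}-\frac1{\gamma_i}\Big)\beta_i=O_P(n^{a/2}).
\]
Hence $\sqrt n\bar\beta_n=-n^{-1/2}\sum_{i<n}\varphi(\beta_i)+O_P(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:linear}}]
The localization follows CLLSSS, and Lemma~\ref{lem:avg} replaces their higher-moment bound. In this proof $P_i=(\Phi_i'W_i\Phi_i)^\dagger\Phi_i'W_i$ and $\Delta_i=\beta_i-\beta_*$.

Up to time $n_1$, the recursion is their online 2SLS, which does not depend on $n$. Its weights converge to $Q^{-1}$. Their Lemma 1 states that its iterates converge to $\beta_*$ almost surely under the present conditions. So $\bar\beta_{n_1}\to\beta_*$. Since $g_l(\beta)=\eps_l+G_l(\beta-\beta_*)$, the strong law gives
\[
\max_{n_1\le i\le n}\|W_i^{-1}-(n_1/i)Q-(1-n_1/i)\Omega\|\to0\quad\text{almost surely}.
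\]
Also $\Phi_i\to G$. Hence $\max_{cn\le i\le n}\|P_i-P\|\to0$ almost surely for each $c\in(0,1)$. Moreover, there are a constant $K$ and a finite random $t_0$ such that, whenever $t_0\le i\le n$,
\begin{equation}\label{eq:good}
\|P_i\|\le K,\qquad P_i\Phi_i=I,\qquad\|\Phi_i-G\|\le1/(2K).
\end{equation}

Fix $t$. For $i\ge t$, let $\chi_i$ be the indicator that $\|\Delta_t\|\le1$ and that \eqref{eq:good} holds at the indices $t,\dots,i$. It is adapted and nonincreasing in $i$, and $\lim_t\liminf_n\mathbb P(\chi_n=1)=1$. When $\chi_{i-1}=1$ we have $\|P_{i-1}G-I\|\le1/2$. Expanding the square in \eqref{eq:orig} therefore gives
\[
\E[\chi_i\|\Delta_i\|^2]\le(1-\gamma_i+C\gamma_i^2)\,\E[\chi_{i-1}\|\Delta_{i-1}\|^2]+C\gamma_i^2 .
\]
By induction, $\E[\chi_i\|\Delta_i\|^2]=O(\gamma_i)$ uniformly in $n$.

Write $\Delta_i=(1-\gamma_i)\Delta_{i-1}+\gamma_i\zeta_i$, where $\zeta_i=\Delta_{i-1}-P_{i-1}g_i(\beta_{i-1})$. When $\chi_{i-1}=1$,
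\[
\zeta_i+P\eps_i=(P-P_{i-1})\eps_i-P_{i-1}(G_i-G)\Delta_{i-1}+P_{i-1}(\Phi_{i-1}-G)\Delta_{i-1}.
\]
Multiply by $\chi_{i-1}$ and sum over $t<i\le m$. The first two terms give martingales. Their total variances up to time $n$ are $o(n)$, by bounded convergence, and $O(n^{1-a})$, respectively. By Doob's inequality their maxima are $o_P(\sqrt n)$. The norms of the third terms have expected sum $O(\sum_{i\le n}i^{-1/2}\gamma_i^{1/2})=o(\sqrt n)$. The first $t$ summands are $O_P(1)$.

Letting $t\to\infty$ shows that the left side of \eqref{eq:zeta} is $o_P(\sqrt n)$ here as well. Donsker's theorem and Lemma~\ref{lem:avg} finish the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries~\ref{cor:wald} and~\ref{cor:J}}]
We have $\Phi\to G$ and $W\to\Omega^{-1}$ in probability. Corollary~\ref{cor:wald} follows from \eqref{eq:fclt} and the continuous mapping theorem.

For Corollary~\ref{cor:J}, use the notation of the proof of Theorem~\ref{thm:main} to write
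\[
\sqrt n\,\hat g_n=n^{-1/2}\sum_{i\le n}\eps_i+Gn^{-1/2}\sum_{i\le n}u_{k(i)}+n^{-1/2}\sum_{i\le n}w_i.
\]
By Lemma~\ref{lem:tame}(c), the last two normalized sums are $O_P(1)$ and $o_P(1)$, respectively. The matrix in the statistic converges in probability to $\Xi=\Omega^{-1}(I-GP)$. Now $\Xi G=0$, and $\Omega^{1/2}\Xi\Omega^{1/2}$ is an orthogonal projection of rank $d_g-d$. The result follows from (A3).
\end{proof}

\subsection{Auxiliary Lemmas}

\begin{lem}\label{lem:tame}
Let $X_k\ge0$ be finite random variables.
\begin{enumerate}[(a)]
\item The sequence $(X_k)$ is tame if $\sup_k\E X_k<\infty$. It is also tame if, almost surely, it is eventually bounded by a tame sequence.
\item Sums, maxima, products and one-period lags of tame sequences are tame.
\item If $(X_k)$ is tame and $\lambda\in(0,1)$, then $X_k^\lambda=\sum_{l\le k}\lambda^{k-l}X_l$ is tame. If also $X_k=o_P(1)$, then $X_k^\lambda=o_P(1)$.
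\end{enumerate}
\end{lem}

\begin{proof}
For (a), bound the maximum by the sum, and note that finitely many initial terms make a vanishing contribution. For products in (b), assign $\sqrt\lambda$ to each factor. The other cases are immediate.

For (c), let $\varrho\in(\lambda,1)$ and $X_k^*=\max_{l\le k}\varrho^{k-l}X_l=O_P(1)$. For $m\le k$ we have $\varrho^{k-m}X_m^\lambda\le X_k^*/(1-\lambda/\varrho)$. As $\varrho$ may be arbitrarily close to one, this proves tameness. The terms of $X_k^\lambda$ with $k-l\ge j$ sum to at most $(\lambda/\varrho)^jX_k^*/(1-\lambda/\varrho)$. The other $j$ terms are $o_P(1)$ if $X_k=o_P(1)$. Let $k\to\infty$ and then $j\to\infty$.
\end{proof}

\begin{lem}\label{lem:grid}
Under (A1) and (A4), there are variables $\nu_k$ satisfying \eqref{eq:grid}, with $\sup_k\E\nu_k^2<\infty$ and $\E\nu_k^2\to0$.
\end{lem}

\begin{proof}
By stationarity and (A4), $\E R_k(\beta)^2\le4\omega(\delta)$ whenever $\|\beta-\beta_*\|\le\delta\le\delta_0$. For integers $t\ge0$ and $z\in\mathbb Z^d$, consider the deterministic points $b_{k,t,z}=[\beta_*]_{2^t\sigma_k}+2^t\mu(\sigma_k)z$. Put
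\[
\tilde\nu_k^2=\sum_{t\ge0}\sum_{z\in\mathbb Z^d}2^{-t/2}(1+\|z\|)^{-2d}R_k(b_{k,t,z})^2 .
\]
The weights are summable, and $b_{k,t,z}\to\beta_*$ for fixed $(t,z)$. So $\E\tilde\nu_k^2$ is bounded, and it tends to zero by dominated convergence.

Given $x$ and $S\ge1$, we have $\mu(\sigma_kS)=2^t\mu(\sigma_k)$ with $1\le2^t\le2S$. Hence $[x]_{\sigma_kS}=b_{k,t,z}$ for some $z$ with
\[
\|z\|\le\frac{\sigma_k(T+2S)}{\mu(\sigma_kS)}\le2\sqrt d\,(T/S+2).
\]
Since $R_k(b_{k,t,z})\le\tilde\nu_k2^{t/4}(1+\|z\|)^d$, we may take $\nu_k=2(5\sqrt d)^d\tilde\nu_k$.
\end{proof}

\begin{lem}\label{lem:avg}
Let $\gamma_i=\gamma_0i^{-a}$ with $a\in(0,1)$. Let $\Delta_i=(1-\gamma_i)\Delta_{i-1}+\gamma_i\zeta_i$ for $i\le n$, where $\Delta_0=O_P(1)$ and all variables may depend on $n$. Put $Z_m=\sum_{i\le m}\zeta_i$. If $n^{-1/2}Z_{\lfloor nr\rfloor}$ converges weakly to a continuous process, then
\[
\max_{m\le n}\Big\|\sum_{i\le m}(\zeta_i-\Delta_i)\Big\|=o_P(\sqrt n).
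\]
\end{lem}

\begin{proof}
The hypothesis gives $Z_n^*:=\max_{m\le n}\|Z_m\|=O_P(\sqrt n)$ and asymptotic equicontinuity. In particular, $\Delta_i=o_P(\sqrt n)$ for each fixed $i$.

Let $V_m=\Delta_m/\gamma_m$. Then $V_m=\varrho_mV_{m-1}+\zeta_m$, where $\varrho_m=(1-\gamma_m)\gamma_{m-1}/\gamma_m$. There is a constant $m_0$ with $0\le\varrho_m\le1-\gamma_m/2$ for $m>m_0$. Iterate the recursion from $t$ to $m$, where $m_0\le t\le m\le n$. The coefficients of $\zeta_{t+1},\dots,\zeta_m$ increase to one, so summation by parts gives
\[
\|V_m\|\le e^{-(m-t)\gamma_n/2}\|V_t\|+\max_{t\le s\le m}\|Z_m-Z_s\|.
\]
Taking $t=m_0$ shows that $V_n^*:=\max_{1\le m\le n}\|V_m\|=O_P(\sqrt n)$. Taking $t=\max\{m_0,m-\lceil cn\rceil\}$, for $c>0$, gives
\[
V_n^*\le\max_{t\le m_0}\|V_t\|+e^{-cn\gamma_n/2}V_n^*+\max_{s,m\le n,\ |m-s|\le cn+1}\|Z_m-Z_s\|.
\]
Since $n\gamma_n\to\infty$ and $c$ is arbitrary, $V_n^*=o_P(\sqrt n)$.

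The numbers $\ell_i=1/\gamma_{i+1}-1/\gamma_i$ decrease to zero. From $\zeta_i-\Delta_i=(1/\gamma_i-1)(\Delta_i-\Delta_{i-1})$ we obtain
\[
\sum_{i\le m}(\zeta_i-\Delta_i)=(1-\gamma_m)V_m-(1/\gamma_1-1)\Delta_0-\sum_{i=1}^{m-1}\ell_i\Delta_i.
\]
Let $E_n$ be the maximum in the statement. For fixed $t$, another summation by parts bounds $\|\sum_{t<i<m}\ell_i\Delta_i\|$ by $2\ell_t(Z_n^*+E_n)$. Hence
\[
(1-2\ell_t)E_n\le2\ell_tZ_n^*+o_P(\sqrt n).
\]
Let $n\to\infty$ and then $t\to\infty$.
\end{proof}

\end{document}
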